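# The Power and the Cost of Learned Proximity Matrix Factorization for Node Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Many node embeddings are computed by taking the entrywise logarithm of a random-walk proximity matrix and truncating its SVD. Lemane (Zhang, Xie, Wang and Huang, KDD 2021) learns the stopping probabilities of the walk for each task, on the premise that no single proximity suits all tasks. The evidence for this premise is experimental.

We determine, in the worst case, how much learning the proximity gains and how much it costs. For maximum walk length $L$ and threshold $\delta$, both are governed by one quantity $\Lambda$. On undirected graphs, $\Lambda=\Theta(L\log(1/\delta))$ for short walks, and it saturates at $\Theta(\log^3(1/\delta))$. For embeddings of constant dimension, a task-independent embedding needs dimension $2^{\Theta(\Lambda)}$ to match the learned ones, while $\Theta(\Lambda)$ labels are necessary and sufficient for learning. In particular, a learned embedding of dimension two can be as useful as a fixed embedding of dimension $n^{1-o(1)}$. Training takes $2^{\Theta(\Lambda)}$ evaluations of the loss, even with exact gradients. Under the Exponential Time Hypothesis, the time needed for training at inverse-polynomial thresholds is $n^{\Theta(\log^2 n)}$. On directed graphs the saturation disappears and training is NP-hard.

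## 1 Introduction

A node embedding assigns a short vector to each node of a graph, so that a simple model can predict the properties of a node from its vector. A widely used approach has three steps. It chooses a proximity matrix $S$, replaces each entry by $\max\{0,\ln(S(u,v)/\delta)\}$, and keeps the top $d$ singular vectors. NetMF [2] and STRAP [3] follow this pattern with a proximity fixed in advance.

Zhang, Xie, Wang and Huang [1] argue that a fixed proximity limits what an embedding can represent. Their method, Lemane, lets the walk stop at hop $\ell$ with a trainable probability $\alpha_\ell$, and trains these probabilities by backpropagation through the SVD. It improves on fixed proximities on most of their benchmarks. They also note that training may end in a local minimum, and they try several initializations.

This leaves two basic questions. The first is whether learning is needed at all, since a better fixed proximity or a few more dimensions might serve every task equally well. The second is whether the best proximity can be found efficiently.

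**Contribution.** We answer both questions with matching upper and lower bounds. Put $k=\ln(1/\delta)$ and define the *capacity*

$$
\Lambda=\Lambda(L,\delta)=k^2\,\ln\!\Big(1+\frac{\min\{L,1/\delta\}}{k}\Big). \tag{1}
$$

It is $\Theta(Lk)$ for $L\le k$, and $\Theta(k^3)$ for $L\ge\delta^{-\Omega(1)}$. For undirected graphs, constant embedding dimension and constant accuracy, we obtain the following worst-case costs.

| Resource | Cost | Upper bound | Lower bound |
|---|---|---|---|
| Dimension of a fixed embedding that matches learning | $2^{\Theta(\Lambda)}$ | Theorem 2(a) | Theorem 5(a) |
| Labeled nodes | $\Theta(\Lambda)$ | Theorem 2(b) | Theorem 5(b) |
| Evaluations of the loss and its derivatives | $2^{\Theta(\Lambda)}$ | Theorem 2(c) | Theorem 5(c) |
| Training time, up to polynomial factors | $2^{\Theta(\Lambda)}$ | Theorem 2(c) | Theorem 6 |

Only the last lower bound is conditional. The first applies to every embedding computed from the graph alone, including those produced by neural networks.

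The gain comes from the entrywise nonlinearity. Without it, a fixed embedding of dimension $O(dL/\delta)$ contains all learned ones (Theorem 3). The saturation comes from the reversibility of undirected walks. On Eulerian digraphs the capacity remains $\Theta(Lk)$ for walks of length $\delta^{-\Omega(1)}$ (Theorem 7).

Our main tool is a simulation theorem (Theorem 4). It builds a simple unweighted graph whose log-proximity matrix is programmed by the stopping probabilities. They carry $\Omega(\Lambda)$ bits, and these bits switch prescribed blocks of the matrix on and off.

## 2 Related Work

Three lines of work are close to ours.

**Matrix factorization methods.** NetMF [2], STRAP [3] and NRP [4] fix the proximity. AROPE [5] observes that, without an entrywise nonlinearity, changing the hop weights only reweights and reorders one set of eigenvectors. Theorem 3 builds on that observation. InfiniteWalk [6] gives evidence that the nonlinearity matters. The limits of fixed low-dimensional embeddings, and the information they retain, are studied in [7, 8, 9]. These works do not compare the family of learned embeddings with an arbitrary fixed one.

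**Learned diffusion methods.** Hop weights are also trained in [10, 11, 12]. Good weights for seed expansion in block models are derived in [13, 14], where the score is linear in the weights. Training through an SVD was used for learned sketches in [15], and generalization bounds for that setting appear in [16]. We know of no earlier bounds on the representation power or training complexity of Lemane.

**Fixed features and gradient methods.** Parity functions are the standard hard family for fixed features [17, 18, 19] and for gradient methods [20]. Once orthogonal tasks are available, our deductions in Theorem 5(a) and (b) are the usual ones. What is new is that the rank-two embeddings of one graph can realize such a family, with the largest possible exponent.

**Other tools.** Real Vandermonde matrices have small numerical rank [21], and a cubed logarithm appears in the metric entropy of Laplace transforms [22]. Lemmas 2 and 3 are elementary forms of these phenomena for walks of finite length. Lemma 1 is a version of a bound of Lyons and Oveis Gharan [23]. Encoding discrete choices by points in convex position is a known device in hardness proofs, used for example in [24].

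## 3 The Capacity of Learned Proximities

Section 3.1 fixes the model and Section 3.2 gives the upper bounds. Proofs are collected in Appendix A.

### 3.1 Proximities, Embeddings and Tasks

Let $0<\delta\le1/2$ and $L\ge1$. The input graph $G$ is simple and unweighted, has $n$ nodes, and has all degrees in $[1,\delta^{-2}]$. The upper bound on degrees is automatic when $\delta\le n^{-1/2}$, as in all experiments of [1]. Until Section 4.4, $G$ is undirected. Its transition matrix is $P=D^{-1}A$.

A walk with stopping probabilities $\alpha_0,\dots,\alpha_L$ stops at hop $\ell$ with probability $w_\ell=\alpha_\ell\prod_{j<\ell}(1-\alpha_j)$. These vectors fill the set

$$
\mathcal W_L=\Big\{w\in\mathbb R_{\ge0}^{L+1}:\ \sum_\ell w_\ell\le1\Big\},
$$

so we use $w$ as the parameter. Write $\log_+x=\ln\max\{1,x\}$ and define

$$
S_w=\sum_{\ell=0}^L w_\ell P^\ell,\qquad M_w(u,v)=\log_+\frac{S_w(u,v)}{\delta}.
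$$

This is the matrix that Lemane factorizes during training [1, Algorithm 2]. If $U\Sigma V^\top$ is its rank-$d$ truncated SVD, the embeddings are $X_w=U\sqrt\Sigma$ and $Y_w=V\sqrt\Sigma$.

Let $\operatorname{gap}(w)=\sigma_d(M_w)-\sigma_{d+1}(M_w)$. The column spaces of the embeddings are well defined when the gap is positive. We call $w$ *stable* if $\operatorname{gap}(w)\ge\delta$.

A *task* is a nonzero vector $y\in\{-1,0,1\}^n$. Its *labeled nodes* are those with $y_u\ne0$. For a matrix $E$ with $n$ rows, let $\Pi_E$ be the orthogonal projector onto its column space, and put

$$
\operatorname{fit}(y,E)=\frac{\|\Pi_Ey\|}{\|y\|},\qquad 
\operatorname{opt}(y)=\sup_{w\text{ stable}}\operatorname{fit}(y,X_w).
$$

The fit is the largest correlation between $y$ and a linear score computed from $E$. We set $\operatorname{opt}(y)=0$ if no $w$ is stable. Vector norms are Euclidean and matrix norms are spectral.

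### 3.2 One List of Proximities for All Graphs

Although $w$ has $L+1$ coordinates, undirected graphs respond to only $O(\Lambda)$ bits of it.

**Theorem 1.** *There is a list $\mathcal N\subset\mathcal W_L$ of size $2^{O(\Lambda)}$, depending only on $L$ and $\delta$, with the following property. For every $w\in\mathcal W_L$ there is $w'\in\mathcal N$ such that $\|M_w-M_{w'}\|\le\delta^5$ on every input graph. The list can be computed in time $2^{O(\Lambda)}\operatorname{poly}(L)$.*

The reason is that $S_w$ depends on $w$ only through the values of $f_w(x)=\sum_\ell w_\ell x^\ell$ at real points, while $f_w$ is bounded on the whole unit disc.

**Theorem 2.** *For every input graph and every $d$, the following hold.*

*(a) There is an embedding $E$ of dimension $d\,2^{O(\Lambda)}$ such that $\operatorname{fit}(y,E)\ge\operatorname{opt}(y)-\delta$ for every task $y$.*

*(b) Let $\operatorname{err}(y)$ be the least fraction of labeled nodes with $y_ug_u\le\delta$, over stable $w$ and scores $g$ in the column space of $X_w$ with $\|g\|=\|y\|$. From $O((\Lambda+d)/\varepsilon^2)$ uniformly sampled labeled nodes, one can find with probability $0.99$ a classifier with error at most $\operatorname{err}(y)+\delta+\varepsilon$.*

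*(c) If a stable $w$ exists, one can find $w'$ with $\operatorname{gap}(w')\ge\delta/2$ and $\operatorname{fit}(y,X_{w'})\ge\operatorname{opt}(y)-\delta$. This takes $2^{O(\Lambda)}$ evaluations of the fit and time $2^{O(\Lambda)}\operatorname{poly}(n,L)$.*

Without the logarithm, far fewer dimensions suffice.

**Theorem 3.** *Suppose that $M_w$ is replaced by the symmetric proximity $D^{1/2}S_wD^{-1/2}$. Then one subspace of dimension at most $d(2L/\delta+1)$ contains the columns of $X_w$ for all stable $w$.*

**Remark.** Theorem 5 below remains true when the truncated logarithm is applied to this symmetric proximity. The difference between Theorems 3 and 5 is therefore due to the nonlinearity alone.

## 4 Matching Lower Bounds

Throughout this section, $L$ and $1/\delta$ exceed suitable absolute constants, and $c>0$ is a small absolute constant.

### 4.1 Programming the Proximity Matrix

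We start from a template graph $H$ with an affine function on each edge. Each vertex of $H$ becomes a large set of low-degree nodes, called *terminals*. Each edge becomes a collection of cliques, called *reservoirs*, that leak probability at different rates.

A walk between the terminals of two adjacent vertices passes through a reservoir. Their proximity is therefore a linear combination of exponential moments of $w$, with coefficients set by numbers of edges. The threshold $\delta$ turns this combination into a switch. The reservoirs have so few nodes that they contribute little to the spectral norm after the logarithm is taken.

Let $J_T$ be the $T\times T$ all-ones matrix. A matrix indexed by terminals is extended by zero to the other nodes.

**Theorem 4.** *There are integers $q,r,T$, depending only on $L$ and $\delta$, such that*

- *$q$ is a power of two with $\delta^{-\Omega(1)}\le q\le\delta^{-1/3000}$;*
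- *$r<q$ is a positive multiple of $20$ with $r\ln q=\Omega(\Lambda)$;*
- *$\delta^{-2/3}\le T\le\delta^{-3/4}$;*

*and the following holds. Let $H$ be a simple graph of maximum degree at most $q^{20}$. Give each edge $e$ an affine function $g_e:\mathbb R^r\to\mathbb R$ with integer coefficients of absolute value at most $q^3$. In time $\operatorname{poly}(|V(H)|/\delta)$, one can build a simple undirected graph $G$ with these properties.*

*(i) Each vertex of $H$ has $T$ terminals in $G$. There are at most $T|V(H)|/q$ other nodes. All degrees lie in $[q,1/\delta]$.*

*(ii) For every $w\in\mathcal W_{\min\{L,q\}}$, there are $\zeta\in\mathbb R^r$ and a nondecreasing $\Phi:\mathbb R\to[0,\infty)$ such that*
$$
\|M_w-H_w\otimes J_T\|\le2kT,
$$
*where $H_w$ is the adjacency matrix of $H$ with weight $\Phi(g_e(\zeta))$ on edge $e$.*

*(iii) Every $\zeta\in[0,q^2]^r$ arises in (ii) from some $w$, with $\Phi(0)=0$ and $\Phi(1)\ge q^{-11}$.*

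*(iv) Every group of automorphisms of $H$ that preserves the functions $g_e$ acts on $G$ by automorphisms, moving terminals with their vertices. Any two terminals of one vertex are exchanged by an automorphism of $G$ that keeps every terminal at its vertex.*

Both applications use the same functions. Put $t=r/2$. For $i\in\{1,\dots,t\}$ and $a\in\{1,\dots,q\}$, define

$$
g_{i,a}(\zeta)=1-3\,(a^2-2a\,\zeta_{2i-1}+\zeta_{2i}). \tag{2}
$$

We *encode* a word $(a_1,\dots,a_t)$ as the point $\zeta=(a_1,a_1^2,\dots,a_t,a_t^2)$. At this point, $g_{i,a}=1-3(a-a_i)^2$. This equals $1$ if $a=a_i$ and is at most $-2$ otherwise. The stopping probabilities can thus make $t$ independent choices, each among $q$ options.

### 4.2 Representation Power and Gradient Training

A *training step* chooses any $w$ with positive gap. It observes $\Pi_{X_w}y$ and $\Pi_{Y_w}y$ exactly, together with all their derivatives in $w$ that exist. The trainer knows the graph and may compute without limit between steps.

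This model covers full-batch training with both classification losses of [1], on balanced binary tasks with a common labeled set. Expanding the within-class squared distances or the cross-entropy shows that each loss depends on the labels only through $X_w^\top y$ and $Y_w^\top y$.

**Theorem 5.** *There are an undirected graph and $N=2^{\Omega(\Lambda)}$ pairwise orthogonal balanced tasks on it, with $n\le N/\delta$. The tasks share one labeled set, which contains a $1-\delta^c$ fraction of the nodes or more. For each task $y$, some stable $w$ with $d=2$ satisfies*
$$
\sigma_3(M_w)\le\sigma_2(M_w)/4,\qquad \operatorname{fit}(y,X_w)\ge1-\delta^c,
$$
*and a linear score on $X_w$ classifies every labeled node correctly. For a uniformly random task $y$ of the family, the following hold.*

*(a) Every fixed embedding $E$ of dimension $K$ has $\mathbb E\,\operatorname{fit}(y,E)^2\le K/N$. If linear scores on $E$ classify all the tasks without error, then $K\ge\sqrt N$.*

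*(b) A learner that inspects $m$ labels attains error below $1/4$ with probability at most $2^m/N$.*

*(c) For any dimension $d$, a trainer that makes $m$ steps outputs a $w$ with positive gap and nonzero fit with probability at most $2d(m+1)/N$.*

When $L\to\infty$ and $\delta\to0$, we have $\Lambda/k\to\infty$. Then $N=n^{1-o(1)}$, and $M_w$ has at most $n/\delta=n^{1+o(1)}$ nonzero entries. Since one-hot vectors of dimension $n$ fit every task, this separation is essentially the largest possible.

### 4.3 Training Time

The next theorem allows arbitrary algorithms. The Exponential Time Hypothesis (ETH), in the form given by [25], says that for some $\varepsilon>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{\varepsilon m})$.

**Theorem 6.** *Let $L\le\delta^{-c}$ and $d=1$. A 3-CNF formula with at most $c\Lambda$ clauses can be converted, in time $\delta^{-O(1)}$, into an undirected graph with $\delta^{-1/2}\le n\le\delta^{-2}$ and the indicator vector $y$ of a class of nodes, such that:*

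- *if the formula is satisfiable, then $\operatorname{opt}(y)\ge0.99$;*
- *otherwise, $X_w$ and $Y_w$ vanish on the whole class for every $w\in\mathcal W_L$ with positive gap.*

*Under ETH, distinguishing these cases takes time $n^{\Omega(L)}$ for each sufficiently large fixed $L$. When $L$ is part of the input, it cannot be done in time $n^{o(\log^2n)}$.*

For $n^{-O(1)}\le\delta\le n^{-1/2}$, Theorem 2(c) gives the matching bounds $n^{O(L)}$ and $n^{O(\log^2n)}\operatorname{poly}(L)$. In particular, undirected training in this range is not NP-hard unless NP has quasipolynomial-time algorithms.

### 4.4 Directed Graphs

A digraph is *Eulerian* if every node has equal in-degree and out-degree.

**Theorem 7.** *For $L\le\delta^{-c}$, Theorems 1, 2, 5 and 6 hold for Eulerian digraphs with $\Lambda$ replaced by $Lk$. Distinguishing the two cases of Theorem 6 on digraphs is NP-hard, even with $L$ and $1/\delta$ polynomial in $n$.*

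## 5 Conclusion

A learned proximity can save a factor $2^{\Theta(\Lambda)}$ in dimension at a price of $\Theta(\Lambda)$ labels. In the worst case, finding it costs as much as exhaustive search, up to the constant in the exponent.

The lower bounds are asymptotic, have large constants, and concern exactly computed proximities. They do not predict the gain on benchmark graphs at $L=15$. It remains open to identify natural graph classes on which learning gives a large gain and training is provably efficient.

## A Proofs

The function $\log_+$ is $1$-Lipschitz, and every entry of $M_w$ lies in $[0,k]$. We also use two standard facts.

*Schur's bound.* A matrix with absolute row sums at most $a$ and absolute column sums at most $b$ has norm at most $\sqrt{ab}$.

*Perturbation.* If $\|M-M'\|\le\varepsilon$, corresponding singular values differ by at most $\varepsilon$. Suppose also that $\gamma=\sigma_d(M)-\sigma_{d+1}(M)>2\varepsilon$. Then the projectors onto the top $d$ left singular spaces satisfy
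$$
\|\Pi-\Pi'\|\le\varepsilon/(\gamma-\varepsilon). \tag{3}
$$
This is the $\sin\theta$ theorem of [26], applied to the symmetric dilations of $M$ and $M'$.

### Proof of Theorem 1

Let $\hat A=D^{-1/2}AD^{-1/2}$. We need two lemmas.

**Lemma 1.** *For $0<\varepsilon<1$, let $\Pi$ be the spectral projector of $\hat A$ for the eigenvalues with $1-\varepsilon<|\mu|<1$. Then $\Pi(u,u)\le12\deg(u)\sqrt\varepsilon$.*

*Proof.* Let $\varphi$ be a unit vector in the spectral subspace for $(1-\varepsilon,1)$, and put $f=D^{-1/2}\varphi$. Then
$$
\sum_vf(v)^2\le1,\qquad \sum_{\{v,v'\}\in E(G)}(f(v)-f(v'))^2\le\varepsilon .
$$
Also, $f$ has degree-weighted mean zero on each component.

Suppose $f(u)=a>0$. A shortest path from $u$ to a node with $f\le a/2$ exists. It has at most $4/a^2$ edges, because all its earlier nodes have $f>a/2$. Cauchy–Schwarz along the path gives $a^2/4\le4\varepsilon/a^2$. Hence $\varphi(u)^2\le4\deg(u)\sqrt\varepsilon$. Maximizing over $\varphi$ bounds the contribution of the positive eigenvalues to $\Pi(u,u)$.

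For the negative eigenvalues, apply the same bound to $(\varphi,-\varphi)/\sqrt2$ on the bipartite double cover. This gives $8\deg(u)\sqrt\varepsilon$. ∎

Put $\varepsilon=\delta^{40}$ and $I=[-1+\varepsilon,1-\varepsilon]\cup\{-1,1\}$.

**Lemma 2.** *There are $O(\Lambda/k)$ linear functionals, bounded by $\delta^{-2}$ on $\mathcal W_L$, with the following property. If each differs by at most $\delta^{15}$ at $w$ and $w'$, then $|f_w-f_{w'}|\le\delta^{12}$ on $I$.*

*Proof.* If $L\le2k$, take the $L+1$ coordinates of $w$.

Otherwise let $\tau=\max\{k/L,\varepsilon\}$. Use the following discs and their reflections through $0$:

- for each integer $0\le j\le\log_2(1/\tau)$, the disc with center $1-\frac34 2^{-j}$ and radius $2^{-j-1}$;
- the disc with center $1$ and radius $2k/L$.

The concentric discs of half the radius cover $I$. On discs of the first kind, $|f_w|\le1$. On the last, $|f_w|\le(1+2k/L)^L\le\delta^{-2}$.

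For a disc with center $x$ and radius $\rho$, take the functionals $f_w^{(m)}(x)\rho^m/m!$ for $0\le m\le m_0$, where $m_0=\lceil17\log_2(1/\delta)\rceil$. Cauchy's estimate bounds these coefficients by $\delta^{-2}$ for every $m$. On the disc of half the radius, the Taylor series gives
$$
|f_w-f_{w'}|\le2\delta^{15}+2\delta^{-2}2^{-m_0}\le\delta^{12}.
$$
The number of functionals is $O(k\ln(2/\tau))=O(\Lambda/k)$. ∎

Divide the range of the functionals into boxes of side $\delta^{15}/2$. There are $2^{O(\Lambda)}$ boxes. For each box, use linear programming to find a point of $\mathcal W_L$ mapped into it, if there is one. These points form $\mathcal N$. Rounding the coefficients of the functionals to $O(k)$ bits uses at most the remaining tolerance $\delta^{15}/2$.

Let $w'$ be the point for the box of $w$. We have $S_w(u,v)=\sqrt{\deg(v)/\deg(u)}\;f_w(\hat A)(u,v)$. Split the spectrum of $\hat A$ into $I$ and its complement. Lemma 2 handles the first part. Lemma 1, Cauchy–Schwarz and $|f_w-f_{w'}|\le2$ handle the second. Thus
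$$
|S_w(u,v)-S_{w'}(u,v)|\le\delta^{-1}\delta^{12}+24\deg(v)\sqrt\varepsilon\le\delta^{10}.
$$

The row sums of $S_w$ are at most $1$. By reversibility, its column sums are at most $\delta^{-2}$. So $M_w-M_{w'}$ has at most $2/\delta$ nonzero entries per row and $2/\delta^3$ per column. Each has absolute value at most $\delta^9$. Schur's bound gives $\|M_w-M_{w'}\|\le2\delta^7\le\delta^5$. ∎

### Proof of Theorem 2

If $w$ is stable, Theorem 1 and (3) give $w'\in\mathcal N$ with
$$
\operatorname{gap}(w')\ge7\delta/8,\qquad\|\Pi_{X_w}-\Pi_{X_{w'}}\|\le\delta^3. \tag{4}
$$
Discard the members of $\mathcal N$ with gap zero.

(a) Concatenate the remaining embeddings $X_{w'}$ and apply (4).

(b) For a score $g$ as in the statement, $g'=\Pi_{X_{w'}}g$ satisfies $\|g-g'\|\le\delta^3\|y\|$. Hence $|g_u-g'_u|\ge\delta$ on at most a $\delta^4$ fraction of the labeled nodes. Some linear classifier on some $X_{w'}$ therefore has error at most $\operatorname{err}(y)+\delta$.

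The classifiers on each $X_{w'}$ have VC dimension at most $d$. Apply uniform convergence to each class with failure probability $0.01/|\mathcal N|$, and minimize the empirical error over their union.

(c) Estimate every gap to within $\delta/8$, and keep the $w'$ whose estimate is at least $3\delta/4$. Estimate their fits to within $\delta/4$ and return the best. By (3), inverse-polynomial numerical accuracy suffices. The guarantee follows from (4). ∎

### Proof of Theorem 3

The matrix is now $f_w(\hat A)$. For stable $w$, its top singular space is a sum of eigenspaces of $\hat A$, which we call selected.

Split $[-1,1]$ into $\lfloor2L/\delta\rfloor+1$ intervals of length less than $\delta/L$. Since $f_w$ is $L$-Lipschitz on $[-1,1]$, a stable $w$ that selects one eigenvalue in an interval selects all of them. That interval then contains at most $d$ eigenvalues, counted with multiplicity. Take the sum of the eigenspaces over all intervals containing at most $d$ eigenvalues. ∎

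### Proof of Theorem 4

The following lemma supplies many leak rates that $w$ can address independently.

**Lemma 3.** *Let $h\ge20$, $m$ and $r$ be integers with $900h\le m\le e^h$ and $1\le r\le\frac h2\ln\frac m{75h}$. Put $\mu_i=\tanh(1+i/h)$ and*
$$
\phi(\ell)=(\mu_1^{\ell-1},\dots,\mu_r^{\ell-1}).
$$
*The convex hull of $\phi(3),\dots,\phi(m+2)$ contains the ball of radius $e^{-5h}$ around their mean $\bar z$.*

*Proof.* Fix a unit vector $v$, and put $\psi(\ell)=\langle v,\phi(\ell)\rangle$ and $x_i=1+i/h$. Sum the geometric series and use $1-\mu_i\mu_j=\cosh(x_i-x_j)/(\cosh x_i\cosh x_j)$. This gives
$$
\sum_{\ell\ge3}\psi(\ell)^2=\sum_{i,j}v'_iv'_j\operatorname{sech}\frac{i-j}h,\qquad v'_i=v_i\tanh x_i\sinh x_i .
$$
Here $|v'_i|\ge0.89|v_i|$. By Poisson summation, the symbol of this Toeplitz form at $\theta\in[-\pi,\pi]$ is
$$
\pi h\sum_{j\in\mathbb Z}\operatorname{sech}\frac{\pi h(\theta+2\pi j)}2\ \ge\ \pi h\,e^{-\pi^2h/2}.
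$$
Therefore $\sum_{\ell\ge3}\psi(\ell)^2\ge2e^{-5h}$.

Next, $1-\mu_r\ge e^{-2x_r}\ge10h/m$. Since $r,m\le e^h$, we get
$$
\sum_{\ell\ge m+2}\psi(\ell)^2\le \frac{r\mu_r^{2m}}{1-\mu_r}\le e^{-18h}.
$$
So $|\psi(\ell)|\ge e^{-3h}$ for some $3\le\ell\le m+1$, while $|\psi(m+2)|\le e^{-9h}$.

The $m$ values $\psi(3),\dots,\psi(m+2)$ thus have range at least $e^{-3h}/2$. Their maximum exceeds their mean by at least $e^{-3h}/(2m)\ge e^{-5h}$. This holds in every direction $v$, which proves the lemma. ∎

**Parameters.** Let $B$ be the largest integer with $\delta_0:=B^{-159}/8\ge\delta$. Then $\delta_0/\delta\in[1,2]$. Let $q$ be the largest power of two with $q^{20}\le B$. Set
$$
T=B^{115},\qquad R=2B^{80},\qquad L_1=\min\{L,q\},
$$
$$
h=\big\lfloor\min\{\tfrac15\ln q,\ L_1/1000\}\big\rfloor,\qquad m=\min\{\lfloor e^h\rfloor,\ L_1-2\}.
$$
Let $r$ be the largest multiple of $20$ allowed by Lemma 3. The ball in that lemma has radius at least $1/q$, and $r\le h^2<q$.

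To check the size of $r$, note that $\ln q=\Theta(k)$ and consider three cases.

- If $L_1/1000\le\frac15\ln q$, then $L_1=L$ and $r=\Omega(h)=\Omega(L)$.
- If $h=\Theta(k)$ and $m=\lfloor e^h\rfloor$, then $r=\Omega(k^2)$.
- In the remaining case, $h=\Theta(k)$ and $m=L-2$, so $r=\Omega(k\ln(1+L/k))$.

In every case, $r\ln q=\Omega(\Lambda)$.

Set $\mu_0=1$ and $\phi_0\equiv1$. Substitute $\zeta=q^4(z-\bar z)$ and write
$$
g_e(\zeta)=c_{e,0}+\sum_{i=1}^rc_{e,i}z_i .
$$
All $|c_{e,i}|$ are at most $q^8$. Hence $\beta_{e,i}:=1+q^{-9}c_{e,i}$ lies in $[1/2,3/2]$.

**Construction.**

1. For each vertex of $H$, create $B^{75}$ *bundles* of $B^{40}$ terminals each.
2. For each edge $e$ and each $0\le i\le r$, create a clique $Q_{e,i}$ on $R$ nodes. If $i\ge1$, also create a *drain*, which is a clique on $B^{85}$ nodes. Join every node of $Q_{e,i}$ to the same $b_i$ nodes of its drain, where $b_i$ is an integer within $1$ of $R(1-\mu_i)/\mu_i$.
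3. Let $a_{e,i}$ be an integer within $1$ of $B^3\sqrt{\beta_{e,i}}$, chosen as a function of $g_e$ and $i$. Give each bundle at either end of $e$ its own set of $a_{e,i}$ nodes of $Q_{e,i}$, called *ports*. Join every terminal of the bundle to these ports.
4. For each vertex $u$ of $H$, create one more clique on $R$ nodes. Give each bundle of $u$ its own ports in this clique, as many as are needed to bring its terminals to degree exactly $2B^5$.

Step 3 uses $O(B^{78})<R$ nodes of each clique, and gives each terminal fewer than $2B^5$ neighbors. Step 4 uses at most $2B^5B^{75}=R$ nodes. The port sets can therefore be disjoint.

Assign the nodes built for a vertex of $H$ to that vertex, and those built for an edge to one of its ends. Each vertex then *owns* at most $2B^{87}$ non-terminals. All degrees lie in $[2B^5,2B^{85}]$. This proves (i).

Name each port by its clique, its bundle and an index, and each other non-terminal by its clique and an index. Automorphisms of $H$ that preserve the $g_e$ act on these names. We may also permute the bundles of one vertex together with their ports, or permute the terminals within one bundle. This proves (iv).

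**Lemma 4.** *For $w\in\mathcal W_{L_1}$, put*
$$
F_i=\frac{\delta_0}\delta\sum_{\ell\ge3}w_\ell\phi_i(\ell),\qquad H_w(e)=\log_+\Big(\sum_{i=0}^r\beta_{e,i}F_i\Big).
$$
*Then $\|M_w-H_w\otimes J_T\|\le2kT$.*

*Proof.* From any node, the next step reaches a terminal with probability at most $B^{-40}$. Walks have length at most $B$. Hence, from any start,
$$
\Pr[\text{at least }j\text{ visits to terminals after time }0]\le B^{-39j}. \tag{5}
$$
We bound three parts of the difference.

*Entries involving a non-terminal.* Since $B^{-195}<\delta$, (5) shows that $M_w(x,x')>0$ requires a walk from $x$ to $x'$ with at most four such visits. The owners of $x$ and $x'$ are then within distance five in $H$. So each row and each column has at most $4B^{92}$ nonzero entries at non-terminals, and at most $2B^{120}$ at terminals. By Schur's bound, the three blocks involving non-terminals have norm $O(kB^{106})$.

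*Terminals of the same vertex.* These entries form a block-diagonal matrix of norm at most $kT$.

*Terminals of different vertices.* Write $S_w=S'+S''$ on these entries, where $S'$ counts the walks with no intermediate terminal.

By (5), the row sums of $S''$ are at most $B^{-78}$. All terminals have the same degree, so reversing a walk between terminals preserves its probability. The column sums therefore obey the same bound. Thus $S''$ changes this part of $M_w$ by at most $B^{-78}/\delta=O(B^{81})$ in norm.

The entry $S'(x,x')$ vanishes unless the owners of $x$ and $x'$ form an edge $e$. In that case a contributing walk enters some $Q=Q_{e,i}$ at a port $p$ of $x$, and leaves at a port $p'\ne p$ of $x'$. Its length $\ell$ is at least $3$.

Every node of $Q$ has degree $(R/\mu_i)(1+O(B^{-40}))$. A step from $Q$ therefore stays in $Q$ with probability $\mu_i+O(B^{-40})$. A step from the drain enters $Q$ with probability $O(B^{-5})$, and reaches $p'$ with probability $O(B^{-85})$.

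Start a walk at $p$ and kill it at terminals. By induction, its mass in $Q$ after $s\le B$ steps is $\mu_i^s+O(B^{-4})$. Its mass at $p'$ is always $O(1/R)$. Conditioning on the last step, its mass at $p'$ after $\ell-2\ge1$ steps is
$$
\frac{\mu_i^{\ell-2}+O(B^{-4})}{R}.
$$

Now include the first and last steps of the walk, and sum over the $a_{e,i}^2$ pairs of ports. The walks of length $\ell$ through this reservoir have total probability
$$
\frac{a_{e,i}^2}{2B^5}\cdot\frac{\mu_i^{\ell-2}+O(B^{-4})}R\cdot\frac{\mu_i(1+O(B^{-40}))}R
=\delta_0\big(\beta_{e,i}\phi_i(\ell)+O(B^{-3})\big). \tag{6}
$$
Summing over $i$, and over $\ell$ with weights $w_\ell$, gives
$$
S'(x,x')/\delta=\sum_i\beta_{e,i}F_i+O(B^{-2}).
$$
Each row and column has at most $BT$ such entries, so these errors have norm $O(T/B)$.

The total is $kT+O(kB^{106}+B^{81}+T/B)\le2kT$. ∎

It remains to prove (ii) and (iii). If $F_0=0$, then all $F_i$ vanish and we take $\Phi\equiv0$. Otherwise put
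$$
z_i=F_i/F_0,\qquad s=1+\sum_{i=1}^rz_i,\qquad \zeta=q^4(z-\bar z).
$$
Then $1\le s\le q$. By the definition of $\beta_{e,i}$,
$$
H_w(e)=\Phi(g_e(\zeta)),\qquad\text{where }\Phi(x)=\log_+\big(F_0(s+q^{-9}x)\big).
$$
This proves (ii).

Given $\zeta\in[0,q^2]^r$, the point $z=\bar z+q^{-4}\zeta$ is within $1/q$ of $\bar z$. By Lemma 3, it is a convex combination of $\phi(3),\dots,\phi(m+2)$. Multiply the coefficients of this combination by $\delta/(\delta_0s)\le1$ to obtain $w$. Then $F_0=1/s$. Hence $\Phi(0)=0$ and $\Phi(1)=\ln(1+q^{-9}/s)\ge q^{-11}$, which proves (iii). ∎

The same proof justifies the remark after Theorem 3. Symmetric normalization leaves the terminal block unchanged. It replaces each other entry by $\sqrt{S_w(x,x')S_w(x',x)}$, so the bounds on the entries and on their support still hold.

### Proof of Theorem 5

**The template.** Let $t=r/2$, $j=t/10$ and $q'=q^{13}$. Choose distinct $\theta_1,\dots,\theta_t\in\mathbb F_q$, and put $v_i=(1,\theta_i,\dots,\theta_i^{j-1})$. Regard $p\in\mathbb F_q^j$ as a polynomial of degree less than $j$, so that $\langle p,v_i\rangle=p(\theta_i)$. Let $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. In (2), identify $\mathbb F_q$ with $\{1,\dots,q\}$ by any bijection.

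Choose distinct lines $\mathcal L_{i,a}$ through the origin of $\mathbb F_{q'}^2$, one for each $i\le t$ and $a\in\mathbb F_q$. In the additive group $\Gamma=\mathbb F_q^j\times\mathbb F_2\times\mathbb F_{q'}^2$, define
$$
C_{i,a}=\{(xv_i,\ \operatorname{Tr}(ax),\ z):\ x\in\mathbb F_q,\ z\in\mathcal L_{i,a}\setminus\{0\}\}.
$$
These sets are disjoint, omit $0$, and have size $\Delta=q(q'-1)$.

Let $H$ be the Cayley graph of $\Gamma$ generated by their union. It is simple and undirected, with degree at most $q^{16}$. Give the edges from $C_{i,a}$ the function $g_{i,a}$, and apply Theorem 4.

**The tasks.** For $p\in\mathbb F_q^j$, let $y_p$ equal $(-1)^{\operatorname{Tr}\langle p,x\rangle+b}$ on the terminals of $(x,b,z)\in\Gamma$, and zero on non-terminals. These tasks come from distinct nontrivial characters of $\Gamma$, so they are balanced and orthogonal. Their number is $N=q^j=2^{\Omega(\Lambda)}$. Moreover, $n\le2T|\Gamma|=4Tq^{26}N\le N/\delta$.

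**The embedding for a task.** Fix $p$. Use Theorem 4(iii) to encode the word $a_i=p(\theta_i)$, and put $\lambda=\Phi(1)$. Then $H_w$ is $\lambda$ times the Cayley adjacency matrix of $\bigcup_iC_{i,a_i}$.

Index the characters of $\Gamma$ by $(p',b',\psi)$, where $\psi$ is a character of $\mathbb F_{q'}^2$. The corresponding eigenvalue of $H_w/\lambda$ is
$$
\sum_{i=1}^t q\,\mathbf 1[p'(\theta_i)=b'p(\theta_i)]\sum_{z\in\mathcal L_{i,a_i}\setminus\{0\}}\psi(z).
$$
There are three cases.

- If $\psi$ is trivial and $p'=b'p$, the eigenvalue is $t\Delta$. This gives the constant character and the character of $y_p$.
- If $\psi$ is trivial and $p'\ne b'p$, the eigenvalue lies in $[0,(j-1)\Delta]$, since $p'-b'p$ has fewer than $j$ roots.
- If $\psi$ is nontrivial, it is trivial on at most one of the lines, and the inner sum is $-1$ on the others. The absolute value is at most $\Delta+tq\le2\Delta$.

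So $H_w$ has two singular values equal to $t\Delta\lambda\ge q^3$, and the rest are at most one fifth of that. Since $k=O(\ln q)$, Theorem 4(ii) and (3) show that $w$ is stable, that $\sigma_3\le\sigma_2/4$, and that $\operatorname{fit}(y_p,X_w)\ge1-1/q$.

The automorphisms in Theorem 4(iv) act transitively on the terminals. They commute with $\Pi_{X_w}$ and map $y_p$ to $\pm y_p$. Hence $y_p(u)\,(\Pi_{X_w}y_p)(u)$ takes the same value at every terminal $u$. These values sum to $\|\Pi_{X_w}y_p\|^2>0$. The score $\Pi_{X_w}y_p$ therefore classifies every labeled node correctly.

**(a)** By orthogonality, $\sum_p\operatorname{fit}(y_p,E)^2\le\operatorname{tr}\Pi_E\le K$.

Restrict the tasks to one terminal of each vertex $(x,0,0)$. The result is an $N\times N$ Hadamard matrix. By Forster's theorem [17], every real matrix with the same strict sign pattern has rank at least $\sqrt N$.

**(b)** Fix the learner's randomness. It then has at most $2^m$ possible outputs. Distinct tasks disagree on half of the labeled nodes, so each output has error below $1/4$ for at most one task.

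**(c)** Let $\Pi_\chi$ project onto the vectors of $\mathbb R^n$ that transform under $\Gamma$ by the character $\chi$. If $\operatorname{gap}(w)>0$, then $\Pi_{X_w}$ commutes with $\Gamma$, and hence with each $\Pi_\chi$.

The numbers $\operatorname{tr}(\Pi_{X_w}\Pi_\chi)$ are therefore nonnegative integers with sum $d$. By (3) they are continuous in $w$, so they are locally constant. The same holds for $Y_w$. Each $y_p$ lies in the range of a different $\Pi_\chi$. Thus, for all but at most $2d$ tasks, both projections of $y_p$ vanish identically near $w$.

Fix the trainer's randomness and run it with all answers equal to zero. This determines $m$ queries and one output. For all but at most $2d(m+1)$ tasks, this is the true run, and its output has gap zero or fit zero. ∎

### Proof of Theorem 6

Take $c$ small enough that $L\le q$ and $c\Lambda\le t\lfloor\log_7q\rfloor$. Split the clauses into $t$ groups of at most $\lfloor\log_7q\rfloor$ clauses.

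An *item* $(i,a)$ is an assignment to the variables of group $i$ that satisfies the group. Each group has at most $q$ items. We may assume that each has at least one, since otherwise the formula can be replaced by a fixed unsatisfiable one with one clause per nonempty group. Two distinct items *conflict* if they belong to the same group or disagree on a variable. The formula is satisfiable exactly when there are $t$ items with no conflict.

**The graph.** Put $q'=q^{13}$ and $\Delta=q'-1$. The template $H$ consists of a main part and three kinds of *decoy* components.

The main part $H_0$ is a Cayley graph on $\mathbb F_{q'}^2$. Each item $(i,a)$ has its own line through the origin. The nonzero points of that line generate edges with function $g_{i,a}$.

Each decoy is a complete graph with one function on all its edges.

1. For each item, there is a decoy of degree $\lceil(t-\frac12)\Delta\rceil$ with the function of that item.
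2. For each conflicting pair of items with functions $g,g'$, and each item with function $g''$, there is a decoy of degree $8t^2q\Delta$ with function $g+g'+g''$.
3. There is one decoy of degree $8t^2q\Delta$ with function $0$.

All these degrees are at most $q^{20}$, so Theorem 4 applies. Let $G_0$ be the part of the resulting graph built from $H_0$. Let $y$ be the indicator of its terminals.

Finally, add a separate *windmill*, which consists of triangles sharing one hub. Choose its number $\nu$ of outer nodes to be even and in $[(18tkT)^2,\,2(18tkT)^2]$. The bounds on $T$ and $q$ give $\nu-2>1/\delta$ and $\delta^{-1/2}\le n\le\delta^{-2}$.

We need two properties of the windmill. First, the probability of being at the hub obeys $p_{\ell+1}=(1-p_\ell)/2$. It is therefore at least $1/4$ for $\ell\ge1$ when the walk starts at an outer node, and for $\ell\ge2$ when it starts at the hub.

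Second, by symmetry, the proximity between outer nodes of different triangles is at most $1/(\nu-2)<\delta$. The windmill's block of $M_w$ thus has norm $O(k\sqrt\nu)=O(tk^2T)$ for every $w$.

**Satisfiable formulas.** Encode $t$ items with no conflict, and put $\lambda=\Phi(1)$. For each conflicting pair, $g+g'\le-1$. So the decoys of kinds 2 and 3 have weight zero. Those of kind 1 have norm at most $(t-\frac13)\Delta\lambda$.

On $H_0$, the constant vector has eigenvalue $t\Delta\lambda$. Every other character has eigenvalue $(q'-t)\lambda$ or $-t\lambda$.

Thus $H_w\otimes J_T$ has top singular vector $y/\|y\|$, with gap at least $\Delta\lambda T/3\ge q^2T/6$. Including the windmill, it differs from $M_w$ by $O(tk^2T)=o(q^2T)$ in norm. By (3), $w$ is stable and has fit at least $0.99$.

**Unsatisfiable formulas.** Fix any $w\in\mathcal W_L$, and take $\zeta$ and $\Phi$ from Theorem 4(ii). Let $g^*$ be the largest value of $g_{i,a}(\zeta)$ over all items. Let $\rho$ be the largest norm of a decoy block of $H_w$. The block of $H_0$ has norm
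$$
\rho_0=\Delta\sum_{(i,a)}\Phi(g_{i,a}(\zeta)).
$$
Call an item *positive* if $g_{i,a}(\zeta)>0$.

If two positive items conflict, some decoy of kind 2 has function value at least $g^*$. Then
$$
\rho_0\le tq\Delta\Phi(g^*)\le\rho/(8t).
$$
Otherwise at most $t-1$ items are positive. The decoys of kinds 1 and 3 then give
$$
\rho_0\le(t-1)\Delta\Phi(g^*)+tq\Delta\Phi(0)\le\frac{t-1}{t-1/2}\,\rho+\frac\rho{8t}.
$$
In both cases, $\rho_0\le(1-\frac1{4t})\rho$.

We claim that some block of $M_w$ outside $G_0$ has norm at least that of the block of $G_0$.

If $\rho\ge16tk$, then $\rho-2k\ge\rho_0+2k$. By Theorem 4(ii), a decoy supplies the required block.

If $\rho<16tk$, the block of $G_0$ has norm at most $18tkT$. All degrees in $G_0$ are at least $q$, so $P^\ell(u,v)\le1/q$ there for $\ell\ge1$. There are two subcases.

- Suppose the block has a positive off-diagonal entry. Then $\sum_{\ell\ge1}w_\ell>q\delta$. Every entry from an outer node of the windmill to its hub is at least $\ln(q/4)\ge1$. The windmill's block has norm at least $\sqrt\nu\ge18tkT$.
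- Suppose the block is diagonal. For $u$ in $G_0$, we have $S_w(u,u)\le w_0+\sum_{\ell\ge2}w_\ell/q$, which is at most the hub's diagonal proximity. The windmill again has at least the same norm.

This proves the claim. If $\sigma_1(M_w)>\sigma_2(M_w)$, the top singular vectors are supported on the unique component of largest norm. By the claim, that component lies outside $G_0$.

**Running time.** For a fixed large $L$ and a formula with $m$ clauses, choose $k=\Theta(m/L)$. Then $n=2^{\Theta(m/L)}$, and ETH gives the bound $n^{\Omega(L)}$.

When $L$ is part of the input, choose $L=\lfloor\delta^{-c}\rfloor$ and $k=\Theta(m^{1/3})$. Then $\log^3n=\Theta(m)$. An algorithm with time $n^{o(\log^2n)}$ would decide the formula in time $2^{o(m)}$. ∎

### Proof of Theorem 7

For the upper bounds, round each coordinate of $w$ down to a multiple of $\delta^{10}/(L+1)$. This gives $2^{O(Lk)}$ vectors and changes each proximity by at most $\delta^{10}$. In an Eulerian digraph the degree vector is stationary, so the column sums of $S_w$ are at most $\delta^{-2}$. The end of the proof of Theorem 1 and the proof of Theorem 2 apply unchanged.

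For the lower bounds, take $c$ small enough that $L^2\le q$. Let $r$ be the largest multiple of $20$ with $2r+3\le L$. Modify the construction of Theorem 4 as follows.

For $i\ge1$, replace $Q_{e,i}$ and its drain by $s_i=r+1+i$ layers of $R$ nodes, arranged in a cycle. Add all arcs from each layer to the next, and place the ports in the first layer. Treat every remaining undirected edge as two opposite arcs. The result is Eulerian and obeys the same bounds on sizes and degrees.

A walk that starts at a port and meets no terminal is uniform on the first layer at each positive multiple of $s_i$. At other positive times it is outside that layer. Hence the right-hand side of (6) holds with
$$
\phi_i(\ell)=\mathbf 1[s_i\text{ divides }\ell-2].
$$
Reversing all arcs gives a digraph of the same form, and preserves the probabilities of reversed walks between terminals. The bound on the column sums of $S''$ therefore holds too. The rest of Lemma 4 is unchanged.

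The lengths $3$ and $s_1+2,\dots,s_r+2$ are at most $L$. They give the points $0$ and the $r$ standard basis vectors. Their convex hull contains a ball of radius $(r+1)^{-2}\ge1/q$ around its centroid, and this replaces Lemma 3.

Theorem 4 thus holds for Eulerian digraphs with $r\ln q=\Omega(Lk)$. The proofs of Theorems 5 and 6 carry over without change.

Finally, for a formula with $m$ clauses, take $L=\Theta(m)$ and let $1/\delta$ be a sufficiently large polynomial in $m$. The reduction then runs in polynomial time, which proves NP-hardness. ∎
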